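\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\title{Private and distributed regression from one to many samples per client: the optimal rate and a threshold at $d-\sqrt d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

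\begin{document}
\maketitle

\begin{abstract}
This work studies linear regression across devices that each hold $s$ samples and do not trust the server. The $d$ features are Gaussian with an unknown covariance of condition number at most $\kappa$. Under client-level $\eps$-local differential privacy, we show that the number of clients needed for excess risk $\alpha^2$ is, up to logarithmic factors,
\[
\frac1{\eps^2}\left[d+\frac{d^2}{s\alpha^2}+\frac{(d-s)_+^2}{s}\min\Big\{d,\frac{\kappa}{\alpha^2}\Big\}\right].
\]
The price of ill-conditioning is thus set by the number of samples that a client lacks. At constant accuracy it is still a factor of order $d$ when $s=0.99d$, and it becomes polylogarithmic when $s$ reaches about $d-\sqrt d$. The lower bound allows arbitrary interaction and public labels. The matching protocol takes one bit from each client. It combines local ridge steps under a growing penalty with a local elimination of features, so that the server never estimates a covariance of dimension above $2(d-s)_+$.
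\end{abstract}

\section{Introduction}
Federated learning relies on clients to do part of the fitting themselves. A device with a long history can solve a regression problem on its own, even if its sensors are strongly correlated. A device with one reading cannot. Vepakomma, Reisizadeh, Horv\'ath and Dahleh \cite{VRHD26} start from this observation and give private iterative and one-shot estimators for one sample per client. They note that the one-shot estimator depends on the conditioning of the problem, and they do not determine how many clients are necessary. Most devices, moreover, lie between the two extremes.

This leads to the question: \emph{how many samples must a client hold before local fitting pays off, and what does it cost to hold fewer?} We answer it for Gaussian linear regression. Theorem~\ref{thm:main} gives the optimal number of clients, up to logarithmic factors, for every number $s$ of samples per client. At constant accuracy and privacy, an ill-conditioned problem in $d$ dimensions needs about $d^2$ clients when $s=0.99d$, and about $d$ clients when $s=d-\sqrt d$. In between it needs about $(d-s)^2$. A well-conditioned problem needs about $d$ clients throughout this range.

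The proof has three parts. When $s\ge d$, clients report ridge corrections, and the server raises the ridge penalty over the rounds. This fits the poorly determined directions first and removes the polynomial dependence on conditioning without any estimate of the covariance. When $s=d-k$ with $0<k<d/2$, each client eliminates all but $2k$ features from its own data, and only this small problem pays for conditioning. Finally, we show that this payment is unavoidable. We construct alternative data that hide the regression vector and that a client with too few samples can barely tell from the real data.

Section 2 describes the model and earlier work. Section 3 states the theorem and presents the basic protocol, whose privacy and convergence are established in Sections 4 and 5. Section 6 treats clients with fewer samples than features. Section 7 proves the lower bound, and Section 8 discusses the parameters. The appendices prove three technical lemmas.

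\section{Preliminaries}
This section fixes the privacy notions and the statistical model, and places them among earlier results. The letters $c,C$ denote positive absolute constants that may change between lines, and $\norm{\cdot}$ is the Euclidean norm. Standard facts on sub-Gaussian variables, nets and Gaussian matrices can be found in \cite{Ver18}.

\subsection{Differential privacy}
There are $n$ clients. Client $i$ holds features $X_i\in\R^{s\times d}$ and labels $y_i\in\R^s$. A protocol is a finite exchange of messages with a server, and a client may speak many times. Each message of a client depends on its data, its coins and the earlier messages. The transcript $Z$ records all messages and the server's coins. Messages are assumed to have densities with respect to fixed measures, which covers discrete messages and Gaussian noise. Once the labels are fixed, the density of $Z$ then has the usual product form \cite{BJKS04},
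\begin{equation}\label{eq:product}
p(z\mid X_1,\dots,X_n)=\prod_{i=1}^n q_i(z,X_i).
\end{equation}

\begin{definition}[\cite{KLN11,BS16}]
A protocol is \emph{$\eps$-locally private} if replacing any one pair $(X_i,y_i)$ changes the probability of every set of transcripts by a factor of at most $e^\eps$. It is \emph{$\rho$-zCDP for the features} if replacing any one $X_i$ changes the law of the transcript by at most $\lambda\rho$ in R\'enyi divergence of order $\lambda$, for every $\lambda>1$.
\end{definition}

The first property implies the second with $\rho=\eps^2/2$ \cite{BS16}. Our protocol has the first, and our lower bound assumes only the second. The second permits public labels and Gaussian noise composed over rounds, as in \cite{VRHD26}. That paper protects changes of a feature vector of norm at most one, which amounts to arbitrary replacement when the features lie in a set of diameter one. We always allow arbitrary replacement.

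\subsection{Collaborative learning}
Local proximal steps are a standard way to use the curvature of a client's own data \cite{SSZ14,LSZ20}. Their expectation is related to the implicit regularization of random projections \cite{DLLM20}, and Romanov, Zhang and Pilanci \cite{RZP24} calibrate a local penalty through the trace of a resolvent. Our client step uses these ideas. The increasing penalty and its analysis under privacy noise are, to our knowledge, new.

Local privacy with several samples per client has been studied for convex optimization \cite{BS23}, for mean and density estimation \cite{KBY24}, and for sparse regression \cite{MJY24}. These works do not determine the cost of an unknown, ill-conditioned covariance. Private averages of local least squares fits are analyzed in \cite{SAR26}.

\subsection{Linear regression}
All $ns$ samples are independent copies of
\[
x\sim\cN(0,\Sigma),\qquad y=x^\top\beta+\xi,\qquad \xi\sim\cN(0,\sigma^2)\text{ independent of }x.
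\]
The class $\cM(d,\kappa)$ consists of these laws with $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\E y^2\le1$. None of $\Sigma,\beta,\sigma$ is known. The excess prediction risk of $\hat\beta$ is $\norm{\hat\beta-\beta}_\Sigma^2$, where $\norm{u}_\Sigma^2=u^\top\Sigma u$. A protocol is \emph{$\alpha$-accurate} if, for every law in the class, its output satisfies $\norm{\hat\beta-\beta}_\Sigma\le\alpha$ with probability at least $2/3$.

With a trusted server and approximate privacy, $\tilde O(d)$ samples give constant accuracy for any $\kappa$ \cite{LKO22,BHH24}, although an unknown covariance does carry a price for mean estimation in Euclidean norm \cite{GLS26}. In the local model, the closest result is that of Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS25}. They characterize the minimax error for general ill-conditioned designs with one sample per client, up to factors polynomial in $d$. The effect studied here lies inside such factors. Known methods for interactive lower bounds \cite{DR19,ACST20} yield the first two terms of our rate. The third term needs a different argument.

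\section{From one to many private samples per client}
We now state the main result and describe the protocol on which its upper bound is built.

\begin{theorem}[Optimal number of clients]\label{thm:main}
Let $d,s\ge1$, $\kappa\ge2$ and $0<\alpha\le1/24$. Put $k=\max\{d-s,0\}$ and
\[
\Psi=d+\frac{d^2}{s\alpha^2}+\frac{k^2}{s}\min\Big\{d,\frac\kappa{\alpha^2}\Big\}.
\]
\begin{enumerate}
\item[(a)] For $0<\eps\le1$, there is an $\alpha$-accurate, $\eps$-locally private protocol with at most $C\Psi\log^4(d\kappa/\alpha)/\eps^2$ clients, each of which sends one bit.
\item[(b)] For $0<\rho\le1$, every $\alpha$-accurate protocol that is $\rho$-zCDP for the features has at least $c\Psi/\rho$ clients, even if the server sees all labels.
\end{enumerate}
\end{theorem}

\subsection{Annealed ridge learning}
Through Section 5 we assume only $0\prec\Sigma\preceq I$ and $\sigma^2\le2$, so that the protocol can later serve as a subroutine. Let $r=\min\{1,d/s\}$. In the analysis, coordinates refer to an eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. For $t>0$ define
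\[
\norm{u}_t^2=\sum_{j=1}^d\min\{\lambda_j,1/t\}\,u_j^2 .
\]
This norm grows as $t$ decreases, and it equals $\norm{u}_\Sigma$ once $t\le1$. The protocol keeps the error small in this norm while it lowers $t$.

\subsubsection{Client-side step}
The server sends its current estimate $b$, a level $t$, a radius $G$ and a unit vector $\omega$. The client fits its residuals by ridge regression and reports one noisy sign.

\begin{algorithm}[ht]
\caption{Annealed Ridge: Client Protocol}\label{alg:client}
\begin{algorithmic}[1]
\Require private data $(X,y)$; public $(b,t,G,\omega)$
\State $\gamma\gets$ the least $\gamma'\ge1/t$ with $\tr\big[(XX^\top+\gamma' I_s)^{-1}\big]\le t$
\State $g\gets X^\top(XX^\top+\gamma I_s)^{-1}(y-Xb)$
\State $\bar g\gets g\,\mathbf 1\{\norm g\le G\}$
\State \textbf{Send} a random $z\in\{-1,1\}$ with mean $\dfrac{\eps\norm{\bar g}}{3G}\sign\ip\omega{\bar g}$
\end{algorithmic}
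\end{algorithm}

Call $t$ \emph{admissible} if $s\ge d$ or $t\tr\Sigma\le s$. The next lemma, proved in Appendix A, shows that the same weights control the mean of $g$ and its size.

\begin{lemma}[Moments of the local step]\label{lem:step}
Let $t$ be admissible, $\Delta=\beta-b$ and $c_0=1/168$. Then $\E g_j=m_j\Delta_j$, where the numbers $m_j$ do not depend on $b$ and satisfy
\[
c_0\min\{1,t\lambda_j\}\le m_j\le1 .
\]
Moreover, for an absolute constant $C_0$ and every $u\ge1$,
\[
\Pr\Big[\norm g>C_0u\sqrt{t(\norm\Delta_t^2+r)}\Big]\le3de^{-u}.
\]
\end{lemma}

\subsubsection{Server-side aggregation}
Lines 3 and 4 are a one-bit form of the mechanism of Duchi, Jordan and Wainwright \cite{DJW18}. They apply to a vector $g$ of any dimension $D$. Given $N$ clients with independent uniform unit vectors $\omega_i\in\R^D$, the server forms
\begin{equation}\label{eq:agg}
\hat g=\frac{3G}{\eps c_DN}\sum_{i=1}^Nz_i\omega_i,\qquad c_D=\E|\ip{\omega_1}{e_1}|\asymp D^{-1/2}.
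\end{equation}

\begin{lemma}[One-bit average]\label{lem:bit}
If the clients' vectors are i.i.d., then $\E\hat g=\E\bar g$. For every unit vector $e$, the variable $\ip e{\hat g-\E\bar g}$ is sub-Gaussian with variance proxy $CG^2/(\eps^2N)$.
\end{lemma}
\begin{proof}
For a unit vector $w$, symmetry gives $\E[\omega\sign\ip\omega w]=c_Dw$, which proves the first claim. For the second, $|\ip e{z_i\omega_i}|=|\ip e{\omega_i}|$ has sub-Gaussian norm at most $CD^{-1/2}$, and the summands are independent.
\end{proof}

The server holds $t$ fixed for $J$ rounds and then lowers it geometrically.

\begin{algorithm}[ht]
\caption{Annealed Ridge: Server Protocol}\label{alg:server}
\begin{algorithmic}[1]
\Require $t_0,J,N,L,\alpha$
\State $b_0\gets0$,\quad $\nu\gets\sqrt{\alpha^2+r}$,\quad $t_\ell\gets t_0(1-c_0)^{\max\{\ell-J,0\}}$
\State $T\gets$ the least $\ell\ge J$ with $t_\ell\le1$
\For{$\ell=0,\dots,T-1$}
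\State Run Algorithm \ref{alg:client} on $N$ new clients with $b_\ell$, $t_\ell$ and $G_\ell=3C_0L\nu\sqrt{t_\ell}$
\State $b_{\ell+1}\gets b_\ell+\hat g$, with $\hat g$ from \eqref{eq:agg}
\EndFor
\State \textbf{Output} $b_T$
\end{algorithmic}
\end{algorithm}

\section{Privacy accounting}
No composition is needed. In every protocol of this paper, a client computes a vector from its data and the public history, applies lines 3 and 4 of Algorithm~\ref{alg:client}, and never speaks again. Whatever its data, each value of its bit has probability between $(1-\eps/3)/2$ and $(1+\eps/3)/2$. The ratio of these numbers is at most $e^\eps$ for $\eps\le1$. All the protocols are therefore $\eps$-locally private on arbitrary inputs.

\section{Convergence}
We next bound the error of Algorithm~\ref{alg:server}. The key point is that the weighted noise entering a coordinate has variance at most a fixed multiple of the rate at which that coordinate contracts.

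\begin{theorem}\label{thm:conv}
Let $\alpha\le1$ and let $t_0$ be admissible. Suppose that
\[
\norm\beta_{t_0}\le\nu,\qquad\big(1-c_0\min\{1,t_0\lambda_{\min}\}\big)^{J/2}\norm\beta_{t_0}\le\alpha/2 .
\]
If $L\ge C\log(2d(T+1)/\alpha)$ and $N\ge CL^3d\nu^2/(\alpha\eps)^2$ for a large enough $C$, then $\norm{b_T-\beta}_\Sigma\le\alpha$ with probability at least $0.99$.
\end{theorem}
\begin{proof}
Every $t_\ell\le t_0$ is admissible. Let $m_{\ell j}$ be the numbers of Lemma~\ref{lem:step} at level $t_\ell$. Put $w_{\ell j}=\min\{\lambda_j,1/t_\ell\}$ and $D_{\ell j}=\sqrt{w_{\ell j}}(\beta-b_\ell)_j$, so that $\norm{D_\ell}=\norm{\beta-b_\ell}_{t_\ell}$. With expectations conditional on the past, round $\ell$ has noise $\zeta_\ell=\hat g-\E\bar g$ and bias $e_\ell=\E\bar g-\E g$. Then
\begin{equation}\label{eq:rec}
D_{\ell+1,j}=a_{\ell j}D_{\ell j}-\sqrt{w_{\ell+1,j}}\,(\zeta_{\ell j}+e_{\ell j}),\qquad a_{\ell j}=\sqrt{\frac{w_{\ell+1,j}}{w_{\ell j}}}\,(1-m_{\ell j}).
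\end{equation}
The coefficients $a_{\ell j}$ are deterministic. If $t_\ell\lambda_j\le1$, the weight does not change. Otherwise it grows by a factor of at most $1/(1-c_0)$, and $m_{\ell j}\ge c_0$. In both cases
\begin{equation}\label{eq:contract}
a_{\ell j}^2\le1-m_{\ell j}.
\end{equation}
Consider the recursion \eqref{eq:rec} with $\zeta_\ell$ and $e_\ell$ set to zero from the first round in which $\norm{D_\ell}>2\nu$. Unrolling it expresses $D_\ell$ as a sum of three terms.

\emph{Initial error.} By \eqref{eq:contract}, this term has norm at most $\nu$ in every round, and at most $\alpha/2$ from round $J$ on.

\emph{Bias.} While $\norm{D_\ell}\le2\nu$, Lemma~\ref{lem:step} gives $\Pr[\norm g>uG_\ell/L]\le3de^{-u}$. Integrating this tail gives $\norm{e_\ell}\le6dG_\ell e^{-L}$. Since $w_{\ell+1,j}\le2/t_\ell$, the accumulated bias has norm at most $CTdLe^{-L}\le\alpha/4$.

\emph{Noise.} We have $w_{\ell+1,j}\le2w_{\ell j}\le2m_{\ell j}/(c_0t_\ell)$. By Lemma~\ref{lem:bit}, $\sqrt{w_{\ell+1,j}}\,\zeta_{\ell j}$ is a martingale difference with conditional variance proxy $Vm_{\ell j}$, where $V=CL^2\nu^2/(\eps^2N)$. The noise accumulated in $D_{\ell j}$ therefore has variance proxy at most
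\[
V\sum_{i<\ell}m_{ij}\prod_{i<i'<\ell}(1-m_{i'j})=V\Big(1-\prod_{i<\ell}(1-m_{ij})\Big)\le V .
\]
With probability at least $1-2dTe^{-L}\ge0.99$, the noise term has norm at most $\sqrt{2dVL}\le\alpha/4$ in all rounds.

On this event $\norm{D_\ell}\le\nu+\alpha/2\le2\nu$ throughout, so the modified recursion agrees with the true one. Since $t_T\le1$, we get $\norm{b_T-\beta}_\Sigma=\norm{D_T}\le\alpha$.
\end{proof}

From now on $L=C_1\log(d\kappa/\alpha)$, with a large constant $C_1$ and the parameters of the original problem. In each use below, $T$ is polynomial in $d\kappa/\alpha$, so the condition on $L$ holds.

\begin{corollary}\label{cor:two}
Error at most $\alpha$ is reached with probability $0.99$ in each of the following cases.
\begin{enumerate}
\item[(a)] If $s\ge d$ and $\norm\beta\le3\kappa$, then $CL^4\eps^{-2}\big(d+d^2/(s\alpha^2)\big)$ clients and $C\log(\kappa/\alpha)$ rounds suffice.
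\item[(b)] Let $s\le d$, let the law be in $\cM(d,\kappa)$, and let the server know $\Lambda$ and $\bar\kappa\le C\kappa$ with $\tr\Sigma\le\Lambda\le\bar\kappa d\lambda_{\min}$. Then $CL^4\eps^{-2}\bar\kappa d^2/(s\alpha^2)$ clients suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
The protocol uses $TN$ clients. For (a), take $t_0=(6\kappa/\alpha)^2$ and $J=0$. Then $\norm\beta_{t_0}\le\norm\beta/\sqrt{t_0}\le\alpha/2$. For (b), take $t_0=s/\Lambda\le\kappa$ and $J=\lceil C(\bar\kappa d/s)\log(2/\alpha)\rceil$. Here $r=1$, $\norm\beta_{t_0}\le\norm\beta_\Sigma\le1\le\nu$, and $t_0\lambda_{\min}\ge s/(\bar\kappa d)$.
\end{proof}

Every law in $\cM(d,\kappa)$ has $\norm\beta\le\sqrt\kappa$. Part (a) therefore proves Theorem~\ref{thm:main}(a) when $s\ge d$.

\section{Fewer samples than features}
It remains to handle $s<d$. We first give a protocol that pays for conditioning in the full dimension. We then confine that payment to $2k$ dimensions.

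\subsection{Paying for conditioning}
\begin{lemma}\label{lem:pay}
Let $s\le d$, let the law be in $\cM(d,\kappa)$, and let the server know $\kappa'\le\kappa$ with $\lambda_{\max}/\lambda_{\min}\le\kappa'$. Then error at most $\alpha$ is reached with probability $0.98$ by
\[
\frac{CL^4}{\eps^2}\cdot\frac{d^2}s\Big(\frac1{\alpha^2}+\min\Big\{d,\frac{\kappa'}{\alpha^2}\Big\}\Big)
\]
clients.
\end{lemma}
\begin{proof}
The server runs the cheaper of two procedures.

\emph{Estimate the trace.} By the Paley--Zygmund and Markov inequalities, $\Pr[\norm x^2\ge\theta]$ is at least $1/12$ for $\theta\le\tr\Sigma/2$, and at most $1/48$ for $\theta\ge48\tr\Sigma$. Estimate this probability to within $1/100$ for every power of two $\theta\in[d/(4\kappa),d]$. By Lemma~\ref{lem:bit}, $CL^2/\eps^2$ clients achieve this with probability $0.99$. Let $\Lambda$ be four times the largest $\theta$ whose estimate is at least $1/20$. Then $\tr\Sigma\le\Lambda\le192\tr\Sigma$, and Corollary~\ref{cor:two}(b) applies with $\bar\kappa=192\kappa'$.

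\emph{Estimate the covariance.} We use the recursive preconditioning of \cite{KLSU19}. The matrix $g=X^\top X/s$ has mean $\Sigma$ and satisfies $\norm g_F\le\norm X_{\rm op}^2/\sqrt s$. Hence $\Pr[\norm g_F>Cud/\sqrt s]\le e^{-u}$ for $u\ge1$. Apply Lemma~\ref{lem:bit} to $g$ with $G=CLd/\sqrt s$, and symmetrize the result to get $\hat\Sigma$. The bias is at most $2Ge^{-L}\le1/16$. Take a union bound over the directions $ww^\top$, for $w$ in a $1/4$-net of the sphere. It shows that $CL^3d^3/(s\eps^2)$ clients give $\norm{\hat\Sigma-\Sigma}_{\rm op}\le1/8$ with probability $1-e^{-L}$.

On this event $A=\hat\Sigma+I/8$ satisfies $\Sigma\preceq A\preceq(1+\kappa/4)\Sigma$. Replacing $x$ by $A^{-1/2}x$ gives an equivalent prediction problem in $\cM(d,1+\kappa/4)$. After $\lceil\log_4\kappa\rceil$ repetitions the problem is in $\cM(d,3)$, and Corollary~\ref{cor:two}(b) applies with $\Lambda=d$ and $\bar\kappa=3$.

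In either procedure, the server outputs $0$ if a failed estimate leaves a step undefined.
\end{proof}

If $s\le d/2$, then $k\ge d/2$, and Lemma~\ref{lem:pay} with $\kappa'=\kappa$ proves Theorem~\ref{thm:main}(a).

\subsection{Local elimination of features}
Now let $d/2<s<d$. The server announces a uniformly random rotation, which all clients apply to their features. In the new coordinates write $x=(x_A,x_B)$, with $x_A\in\R^{2k}$ and $x_B\in\R^{d-2k}$. Define the residuals
\[
(\tilde x,\tilde y)=(x_A,y)-\E[(x_A,y)\mid x_B].
\]
They are independent of $x_B$ and satisfy $\tilde y=\tilde x^\top\beta_A+\xi$. The covariance of $\tilde x$ is $S=((\Sigma^{-1})_{AA})^{-1}$, so their law is in $\cM(2k,\kappa)$. The random rotation improves its conditioning, as Appendix B shows.

\begin{lemma}\label{lem:compress}
With probability at least $0.99$, $\lambda_{\max}(S)/\lambda_{\min}(S)\le3+C\kappa k/d$.
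\end{lemma}

A client can produce exact samples of $(\tilde x,\tilde y)$ without knowing $\Sigma$, by the device of Frisch, Waugh and Lovell \cite{FW33,Lov63}. Its matrix $X_B$ has $s-k$ columns in $\R^s$. As a function of $X_B$, it picks $O\in\R^{s\times k}$ with orthonormal columns and $O^\top X_B=0$. Multiplying $(X_A,y)$ by $O^\top$ removes the part that is linear in $X_B$. The remaining part has i.i.d.\ centered Gaussian rows and is independent of $O$. Hence the $k$ rows of $(O^\top X_A,O^\top y)$ are independent copies of $(\tilde x,\tilde y)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $d/2<s<d$]
First apply Lemma~\ref{lem:pay} to the residual problem, which has dimension $2k$ and $k$ samples per client. Take $\kappa'=\min\{\kappa,3+C\kappa k/d\}$. This gives $\norm{\hat\beta_A-\beta_A}_S\le\alpha/2$, and the number of clients is at most
\[
\frac{CL^4}{\eps^2}\Big(\frac k{\alpha^2}+\frac{k^2}d\min\Big\{d,\frac\kappa{\alpha^2}\Big\}\Big)\le\frac{CL^4\Psi}{\eps^2}.
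\]
Next, new clients regress $y'=y-x_A^\top\hat\beta_A$ on $x_B$. Given $\hat\beta_A$, this is a Gaussian linear model with some coefficient vector $\beta'$ and noise variance $\sigma^2+\norm{\hat\beta_A-\beta_A}_S^2\le2$. Since $\norm{\hat\beta_A}\le2\sqrt\kappa$, we have $\E y'^2\le9\kappa$ and $\norm{\beta'}\le3\kappa$. The dimension is $d-2k\le s$. Corollary~\ref{cor:two}(a) thus gives $\norm{\hat\beta_B-\beta'}_{\Sigma_{BB}}\le\alpha/2$ with at most $CL^4\Psi/\eps^2$ clients. The excess risk of $(\hat\beta_A,\hat\beta_B)$ is
\[
\E(y'-x_B^\top\hat\beta_B)^2-\sigma^2=\norm{\hat\beta_A-\beta_A}_S^2+\norm{\hat\beta_B-\beta'}_{\Sigma_{BB}}^2\le\alpha^2 .
\]
The total failure probability is at most $0.04$.
\end{proof}

\section{Lower bound on the number of clients}
We now show that no protocol improves on this rate by more than logarithmic factors. We first bound the effect on the transcript of a random change in the clients' data. We then choose a change that hides the regression vector.

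\paragraph{Setup.}
Let $W\subset\R^d$ be a subspace with orthogonal projector $\Pi_W$. Let $\sqrt{2/\kappa}\le\delta\le1$, put $\tau=6\alpha\delta\le\delta/4$, and let $\mu\perp W$ have norm $\tau$. Consider
\begin{equation}\label{eq:family}
y\sim\cN(0,1),\qquad x=\tfrac1{\sqrt2}(u+y\mu+\delta\chi),\qquad u\sim\cN(0,\Pi_W),\quad\chi\sim\cN(0,I_d),
\end{equation}
with $y,u,\chi$ independent. Here $\Sigma=(\Pi_W+\mu\mu^\top+\delta^2I)/2$ and $\beta=\sqrt2\mu/(\delta^2+\tau^2)$, so the law is in $\cM(d,\kappa)$. Put $\hat\mu=(\delta^2+\tau^2)\hat\beta/\sqrt2$. Since $\Sigma\succeq\delta^2I/2$, an $\alpha$-accurate protocol satisfies
\begin{equation}\label{eq:success}
\norm{\hat\mu-\mu}\le\alpha(\delta^2+\tau^2)/\delta\le\tau/5\qquad\text{with probability at least }2/3 .
\end{equation}
We also use a consequence of data processing: if an event $F$ has $\PP(F)\ge2/3$, then
\begin{equation}\label{eq:dp}
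\KL(\PP\|\QQ)\ge\tfrac23\log(1/\QQ(F))-\log2 .
\end{equation}

\paragraph{Information decomposition.}
Fix all labels and a protocol that is $\rho$-zCDP for the features, with $\rho\le1$. Let $\PP$ and $\QQ$ be the laws of the transcript when the $X_i$ are independent with laws $P_i$ and $Q_i$ respectively. We write $Ph$ for $\int h\,dP$.

\begin{lemma}[Random change of the data]\label{lem:info}
We always have $\KL(\PP\|\QQ)\le n\rho$. Suppose further that $Q_i=Q_i^v$ depends on a random index $v$, and that there are numbers $\eta_i$ and probability measures $\tilde P_i$ with
\begin{equation}\label{eq:hyp}
\E_v(Q_i^vh-P_ih)^2\le\eta_i\,\tilde P_ih^2\qquad\text{for all measurable $h$ with }P_ih^2<\infty .
\end{equation}
Then $\E_v\KL(\PP\|\QQ^v)\le C\rho\sum_i\eta_i$.
\end{lemma}
\begin{proof}
Let $\phi_i(X)=q_i(Z,X)/P_iq_i(Z,\cdot)$, where $Z\sim\PP$. By \eqref{eq:product}, $d\QQ/d\PP=\prod_iQ_i\phi_i$. The factor $Q_i\phi_i$ is the likelihood ratio for changing the law of client $i$ alone. It has mean one, and privacy gives $\E[-\log Q_i\phi_i]\le\rho$. This proves the first claim, and shows that
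\[
\KL(\PP\|\QQ)=\sum_i\E\,\psi(Q_i\phi_i),\qquad\psi(t)=t-1-\log t .
\]
Drop the index $i$ and put $f=\max\{0,-\log\phi\}$. For fixed $X$, the variable $\phi(X)$ is the likelihood ratio for setting this client's features to $X$. Bounds on R\'enyi divergence pass to mixtures, so $\E\phi(X)^\lambda\le e^{\lambda(\lambda-1)\rho}$ for $\lambda\ge1$ and for $\lambda\le0$. Together with $\E\phi(X)^2\ge1$ and $\E\phi(X)^{-1}\ge1$, this gives, at every $X$,
\begin{equation}\label{eq:mom}
\E(\phi-1)^2\le C\rho,\quad\E(\phi-1)^4\le\E(\phi^2-1)^2\le C\rho,\quad\E f^2\le\E(\phi^{-1}-1)^2\le C\rho .
\end{equation}
Let $t=Q^v\phi$. If $t\ge1/2$, then $\psi(t)\le(t-1)^2$. If $t<1/2$, then $1\le4(t-1)^2$, and Jensen's inequality gives $\psi(t)\le Q^vf\le1+Pf+(Q^vf-Pf)^2$. In both cases
\[
\psi(t)\le4(1+Pf)(t-1)^2+(Q^vf-Pf)^2 .
\]
The functions $\phi$ and $f$ depend on $Z$, but $Z\sim\PP$ is independent of $v$. We may therefore apply \eqref{eq:hyp} to $\phi-1$ and to $f$, which gives
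\[
\E_v\psi(t)\le\eta\big[4(1+Pf)\,\tilde P(\phi-1)^2+\tilde Pf^2\big].
\]
By Fubini's theorem, Cauchy--Schwarz and \eqref{eq:mom}, the bracket has expectation at most $C\rho$.
\end{proof}

The first two terms of $\Psi$ follow from familiar arguments. The use of Bessel's inequality below is as in \cite{ACST20}.

\begin{lemma}[Well-conditioned features]\label{lem:base}
Every $\alpha$-accurate protocol has $n\rho\ge c\,(d+d^2/(s\alpha^2))$.
\end{lemma}
\begin{proof}
Take $W=\{0\}$, $\delta=1$ and $\mu$ uniform on $\{\pm\tau/\sqrt d\}^d$. Let $\PP_\mu$ be the law of the labels and the transcript. On the event in \eqref{eq:success}, at most $d/25$ signs of $\hat\mu$ are wrong. The expected fraction of wrong signs is thus below $3/8$. Let $\mu^j$ be $\mu$ with a uniformly random coordinate $j$ flipped. Assouad's lemma and Pinsker's inequality give
\begin{equation}\label{eq:assouad}
\E_{\mu,j}\KL(\PP_\mu\|\PP_{\mu^j})\ge1/8 .
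\end{equation}
In particular $n\rho\ge1/8$. If the data are generated with $0$ in place of $\mu$, the chance of at most $d/25$ wrong signs is at most $e^{-d/3}$. So \eqref{eq:dp} and Lemma~\ref{lem:info} give $n\rho\ge2d/9-\log2$. Hence $n\rho\ge cd$, which proves the lemma when $s\tau^2>d$.

Let $s\tau^2\le d$. Given $y_i$, the columns of $X_i$ are independent. The centered likelihood ratios of the $d$ flips are therefore orthogonal, and each has variance $\exp(4\tau^2\norm{y_i}^2/d)-1$. By Bessel's inequality, \eqref{eq:hyp} holds with $\tilde P_i=P_i$ and $\eta_i$ equal to this variance divided by $d$. Since $\tau\le1/4$,
\[
\E\eta_i=\frac{(1-8\tau^2/d)^{-s/2}-1}d\le\frac{Cs\tau^2}{d^2}.
\]
Lemma~\ref{lem:info} and \eqref{eq:assouad} now give $n\rho\ge cd^2/(s\alpha^2)$.
\end{proof}

\paragraph{Removing one direction.}
The third term rests on a geometric fact, proved in Appendix C. An \emph{$s$-frame} is a matrix with $s$ orthonormal rows. Prescribing the action of a random frame on one random vector changes averages very little. For $s=1$ and $a=0$, this is the contraction of the spherical Radon transform used by Klartag and Regev \cite{KR11}.

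\begin{lemma}[Conditioned frames]\label{lem:frame}
Let $q=p-s\ge2$, and let $a\in\R^s$ have $\norm a\le1$. Let $v$ be a uniform unit vector in $\R^p$, let $\Omega_0$ be a uniform $s$-frame in $v^\perp$, and put
\[
\Omega=av^\top+(I-aa^\top)^{1/2}\Omega_0 .
\]
Then $\Omega$ is a uniform $s$-frame in $\R^p$, and every square-integrable $h$ satisfies
\[
\E_v\big(\E[h(\Omega)\mid v]-\E h(\Omega)\big)^2\le C\Big(\norm a^2+\frac s{pq}\Big)\E h(\Omega)^2 .
\]
\end{lemma}

\begin{theorem}[Price of the missing samples]\label{thm:deficit}
If $k\ge50$, every $\alpha$-accurate protocol has
\[
n\rho\ge c\,\frac{k^2}s\min\Big\{d,\frac\kappa{\alpha^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Put $m=\lfloor k/2\rfloor$, $p=d-m\ge d/2$ and $q=p-s\ge k/2$. Draw a uniformly random orthonormal basis $o_1,\dots,o_d$. In \eqref{eq:family} take $\delta^2=2/\kappa$ and
\[
W=\operatorname{span}(o_1,\dots,o_p),\qquad\mu=\tau o_{p+1}.
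\]
Let $v=o_p$ and $W_0=W\cap v^\perp$. Given $(W,\mu)$, the vector $v$ is uniform on the unit sphere of $W$.

\emph{The alternative data.} Consider a client with label vector $y\in\R^s$. By the polar decomposition of a Gaussian matrix, the real law $P$ of its features is given by
\[
\sqrt2X=H\Omega+y\mu^\top+\delta\Xi .
\]
Here $H$ is the square root of an $s\times s$ Wishart matrix with $p$ degrees of freedom, $\Omega$ is a uniform $s$-frame in $W$, and $\Xi$ is a standard Gaussian matrix. The three are independent. Put $a=-\tau H^{-1}y$ and define a law $Q^v$ as follows. If $\norm a>1$, set $X=0$. Otherwise replace $\Omega$ by the frame of Lemma~\ref{lem:frame}, formed inside $W$. Since $Ha=-\tau y$, this gives
\begin{equation}\label{eq:fake}
\sqrt2X=H(I-aa^\top)^{1/2}\Omega_0+y(\mu-\tau v)^\top+\delta\Xi ,
\end{equation}
where $\Omega_0$ is a uniform $s$-frame in $W_0$. All clients use the same $v$ and are otherwise independent. Let $\bar\PP$ and $\bar\QQ$ be the joint laws of the basis, the labels and the transcript under the real and the alternative data.

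\emph{The alternative data hide $\mu$.} By \eqref{eq:fake}, they depend on the basis only through $W_0$ and $\mu-\tau v$. Write
\[
\mu=\frac{\mu-\tau v}2+\frac\tau{\sqrt2}\,\omega,\qquad\omega=\frac{o_{p+1}+o_p}{\sqrt2}.
\]
Rotating the pair $(o_p,o_{p+1})$ by $45^\circ$ preserves the law of the basis. So, given $W_0$ and $\mu-\tau v$, the vector $\omega$ is uniform on the unit sphere of an $m$-dimensional space. Under $\bar\QQ$ it is conditionally independent of $\hat\mu$. The event $\norm{\hat\mu-\mu}\le\tau/5$ confines $\omega$ to a set of diameter below one. Such a set lies in a cap $\{\ip\omega{\omega_0}\ge1/2\}$, whose measure is at most $e^{-m/8}$. By \eqref{eq:success} and \eqref{eq:dp},
\begin{equation}\label{eq:large}
\KL(\bar\PP\|\bar\QQ)\ge m/12-\log2\ge ck .
\end{equation}

\emph{A client barely notices the change.} Fix $(W,\mu)$ and the labels. The mean of an inverse Wishart matrix gives $\E\norm a^2=\tau^2\norm y^2/(q-1)$. For a function $h$ of $X$, split $Q^vh-Ph$ according to whether $\norm a\le1$.

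On the part with $\norm a\le1$, apply Lemma~\ref{lem:frame} for fixed $(H,\Xi)$. Then average over $(H,\Xi)$ using the Minkowski and Cauchy--Schwarz inequalities. The mean square of this part over $v$ is at most $C(\E\norm a^2+s/(pq))\,Ph^2$. The other part has square at most $2\Pr[\norm a>1]\,(h(0)^2+Ph^2)$, and $\Pr[\norm a>1]\le\E\norm a^2$. Thus \eqref{eq:hyp} holds with $\tilde P_i$ the even mixture of $P_i$ and the point mass at $0$, and with
\[
\eta_i=C\Big(\frac{\tau^2\norm{y_i}^2}{q-1}+\frac s{pq}\Big).
\]
Apply Lemma~\ref{lem:info}, and average over $(W,\mu)$ and the labels. Since $\E\norm{y_i}^2=s$ and $\tau^2=72\alpha^2/\kappa$,
\[
\KL(\bar\PP\|\bar\QQ)\le Cn\rho\,\frac sk\Big(\frac{\alpha^2}\kappa+\frac1d\Big).
\]
Comparing this with \eqref{eq:large} proves the theorem.
\end{proof}

If $k<50$, the third term of $\Psi$ is at most $Cd$. Lemma~\ref{lem:base} and Theorem~\ref{thm:deficit} therefore prove Theorem~\ref{thm:main}(b).

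\subsection{Interpretation}
The two factors of $k$ have different origins. Half of the deficit $d-s$ is spent on weak directions, and locating $\mu$ among them takes order $k$ bits. The other half is spent on strong directions that a client has not seen, and these dilute the information in its report by another factor of order $k$.

A logarithmic dependence on $\kappa$ remains for every $s$. Take $\mu$ uniform on its sphere, $W=\mu^\perp$ and $\delta^2=2/\kappa$. An accurate output has $\norm{\Pi_W\hat\beta}\le\sqrt2\alpha$ and $\norm{\hat\beta}\ge4\sqrt2\alpha/\delta$. Its angle with $\mu$ therefore has sine at most $\delta/4$. For data independent of $\mu$, this has probability at most $(\delta/4)^{d-1}$. Hence \eqref{eq:dp} and Lemma~\ref{lem:info} give $n\rho\ge\frac{d-1}3\log(8\kappa)-\log2$.

\section{Parameters}
We close by reading the theorem as guidance for system design. The table lists the optimal number of clients for constant $\alpha$ and $\eps$, up to logarithmic factors.

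\begin{center}
\begin{tabular}{lcc}
\toprule
Samples per client & $\kappa=2$ & $\kappa\ge d$\\
\midrule
$1\le s\le0.99d$ & $d^2/s$ & $d^3/s$\\
$0.99d\le s\le d-\sqrt d$ & $d$ & $(d-s)^2$\\
$s\ge d-\sqrt d$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\end{center}

In the first row only the total number of samples $ns$ matters, so local fitting gains nothing beyond averaging. In the second row, one percent more data per client reduces the number of clients from about $d^2$ to about $d$. For general $\alpha$, the third term of $\Psi$ is dominated by the other two for all $\kappa$ exactly when $k=O(\sqrt d/\alpha)$.

The theorem has three limits. Its two bounds differ by a factor of order $\log^4(d\kappa/\alpha)$. The protocol uses Gaussian features, both in Lemma~\ref{lem:step} and in the elimination step. The range $\eps>1$ is not covered.

\appendix
\section{Moments of the local step}
This appendix proves Lemma~\ref{lem:step}. We use two standard facts about a fixed matrix $B\succeq0$. If $z$ has independent standard Gaussian or uniform $\pm1$ entries, then $\Pr[z^\top Bz>Cu\tr B]\le e^{-u}$ for $u\ge1$ (Hanson--Wright). If $z$ is standard Gaussian, then $\Pr[z^\top Bz\ge\tr B/2]\ge1/12$ (Paley--Zygmund).

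\begin{proof}[Proof of Lemma~\ref{lem:step}]
The columns of $X$ are $\sqrt{\lambda_j}z_j$, with independent $z_j\sim\cN(0,I_s)$. Put $K=XX^\top$, $R=(K+\gamma I)^{-1}$ and $M=X^\top RX$. Then $0\preceq M\preceq I$ and
\[
g=M\Delta+X^\top R\xi,
\]
where $\xi\sim\cN(0,\sigma^2I_s)$ is independent of $X$. For a diagonal sign matrix $D$, the map $X\mapsto XD$ preserves the law of $X$, fixes $K$ and $\gamma$, and sends $M$ to $DMD$. Thus $\E M$ is diagonal, and $\E g_j=m_j\Delta_j$ with $m_j=\E M_{jj}\le1$.

\emph{Leaving out one column.} Let $K_j=K-\lambda_jz_jz_j^\top$. The Sherman--Morrison formula gives
\[
M_{jj}=\frac{\lambda_j\theta_j}{1+\lambda_j\theta_j},\qquad\theta_j=z_j^\top(K_j+\gamma I)^{-1}z_j .
\]
The penalty $\gamma$ depends on $z_j$, so we enclose it between two numbers that do not. Let $F(\gamma')=\tr[(K+\gamma'I)^{-1}]$, and define $F_j$ in the same way from $K_j$. Eigenvalue interlacing gives $F(\gamma')\le F_j(\gamma')\le F(\gamma')+1/\gamma'$. Let $\gamma_j^+$ be the least $\gamma'\ge1/t$ with $F_j(\gamma')\le t$, and let $\gamma_j^-$ be the least $\gamma'\ge1/t$ with $F_j(\gamma')\le2t$. Then $\gamma_j^-\le\gamma\le\gamma_j^+$, so
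\begin{equation}\label{eq:sandwich}
z_j^\top(K_j+\gamma_j^+I)^{-1}z_j\le\theta_j\le z_j^\top(K_j+\gamma_j^-I)^{-1}z_j .
\end{equation}

\emph{The mean.} Given $K_j$, the left side of \eqref{eq:sandwich} has mean $\min\{t,F_j(1/t)\}$. If $s\ge d$, then $K_j$ is singular and $F_j(1/t)\ge t$. If $t\tr\Sigma\le s$, then $\tr K_j\le2s^2/t$ with probability at least $1/2$, and in that case
\[
F_j(1/t)\ge\frac{s^2}{\tr K_j+s/t}\ge\frac t3 .
\]
Either way, $\theta_j\ge t/6$ with probability at least $1/24$. Therefore
\[
m_j\ge\frac1{24}\cdot\frac{t\lambda_j}{6+t\lambda_j}\ge c_0\min\{1,t\lambda_j\}.
\]

\emph{The tail.} The right side of \eqref{eq:sandwich} has conditional mean at most $2t$. Outside an event of probability $de^{-u}$, we thus have $M_{jj}\le Cu\min\{1,t\lambda_j\}$ for all $j$. The variable $\norm{M\Delta}$ has the law of $\norm{MD\Delta}$ for independent uniform signs $D$. Outside a further event of probability $e^{-u}$,
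\[
\norm{MD\Delta}^2\le Cu\sum_j(M^2)_{jj}\Delta_j^2\le Cu\sum_jM_{jj}\Delta_j^2\le Cu^2t\norm\Delta_t^2 .
\]
Finally, $\norm{X^\top R\xi}^2\le Cu\tr(RKR)$ outside an event of probability $e^{-u}$. The matrix $K$ has at most $rs$ nonzero eigenvalues $\ell_i$, and they give the smallest terms of $F(\gamma)$. Hence
\[
\tr(RKR)\le\sum_{\ell_i>0}\frac1{\ell_i+\gamma}\le rF(\gamma)\le rt .
\]
The exceptional events have total probability at most $(d+2)e^{-u}\le3de^{-u}$.
\end{proof}

\section{Conditioning of a random block}
\begin{proof}[Proof of Lemma~\ref{lem:compress}]
Let $\Theta$ be the inverse covariance before the rotation, so that $I\preceq\Theta\preceq\kappa I$. Put $\theta=\tr\Theta/d$. Then $S^{-1}=V^\top\Theta V$, where $V\in\R^{d\times2k}$ has uniformly random orthonormal columns. For a fixed unit vector $w$, the vector $Vw$ is uniform on the sphere. The function $z\mapsto\norm{\Theta^{1/2}z}$ is $\sqrt\kappa$-Lipschitz and has mean square $\theta$ there. By concentration on the sphere,
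\[
\big|\norm{\Theta^{1/2}Vw}-\sqrt\theta\big|\le h:=C\sqrt{\kappa k/d}
\]
except with probability $e^{-16k}$. A union bound over a $1/4$-net of size $9^{2k}$ gives, with probability at least $0.99$,
\[
\norm{S^{-1}-\theta I}_{\rm op}\le4h\sqrt\theta+2h^2\le\theta/2+10h^2 .
\]
It follows that $\lambda_{\max}(S^{-1})\le3\lambda_{\min}(S^{-1})+40h^2$. Divide by $\lambda_{\min}(S^{-1})\ge1$.
\end{proof}

\section{Conditioned frames}
We use two classical facts about spherical harmonics in $\R^p$ \cite{AH12}. First, a Markov transition $v\to v'$ on the sphere that commutes with orthogonal maps acts on harmonics of degree $j$ as multiplication by $\E\,\mathsf P_j(\ip v{v'})$ (Funk--Hecke). Second, these polynomials have Laplace's representation
\[
\mathsf P_j(x)=\E\big(x+i\sqrt{1-x^2}\,\zeta\big)^j ,
\]
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{p-1}$. In particular,
\[
\mathsf P_1(x)=x,\qquad\mathsf P_2(x)=\frac{px^2-1}{p-1},\qquad\mathsf P_3(x)=\frac{(p+2)x^3-3x}{p-1},
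\]
and $|\mathsf P_j(x)|\le\E(x^2+\zeta^2)^2\le2x^4+6/(p-1)^2$ for $j\ge4$ and $|x|\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
We have $\Omega\Omega^\top=I$ and $\Omega v=a$, and the law of $(v,\Omega)$ is invariant under orthogonal maps of $\R^p$. So $\Omega$ is uniform. Given $\Omega$, we can write $v=\Omega^\top a+\sqrt{1-\norm a^2}\,w$, with $w$ a uniform unit vector in the $q$-dimensional space $\ker\Omega$.

Let $\mathcal Rh(v)=\E[h(\Omega)\mid v]$. Then $\mathcal R\mathcal R^*$ is the transition operator of the chain $v\to\Omega\to v'$. The squared norm of $\mathcal R$ on functions of mean zero is therefore $\sup_{j\ge1}\E\,\mathsf P_j(x)$, where
\[
x=\ip v{v'}=\norm a^2+(1-\norm a^2)\ip w{w'}
\]
and $w'$ is an independent copy of $w$ given $\Omega$. The variable $\ip w{w'}$ is symmetric, with second moment $1/q$ and fourth moment at most $3/q^2$. Thus
\[
\E x=\norm a^2,\quad\E x^2\le\norm a^4+\frac1q,\quad\E x^3\le4\norm a^2,\quad\E x^4\le8\norm a^8+\frac{24}{q^2}.
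\]
The eigenvalues of degrees one and three are at most $C\norm a^2$. The eigenvalue of degree two is at most
\[
\frac{p\norm a^4+p/q-1}{p-1}\le2\norm a^2+\frac{2s}{pq}.
\]
All higher eigenvalues are at most $C(\norm a^2+q^{-2})$. Since $s+q=p$, we have $sq\ge p/2$, and so $q^{-2}\le2s/(pq)$. This proves the bound.
\end{proof}

\begin{thebibliography}{VRHD26}\small
\bibitem[ACST20]{ACST20} J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. arXiv:2010.06562.
\bibitem[AH12]{AH12} K. Atkinson, W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.
\bibitem[BHH+24]{BHH24} G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. Perdomo, A. Smith. Insufficient statistics perturbation: stable estimators for private least squares. COLT, 2024.
\bibitem[BJKS04]{BJKS04} Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{JCSS}, 2004.
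\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
\bibitem[BS23]{BS23} R. Bassily, Z. Sun. User-level private stochastic convex optimization with optimal rates. ICML, 2023.
\bibitem[CLRS25]{CLRS25} F. Chen, J. Li, A. Rakhlin, D. Simchi-Levi. Beyond covariance matrix: the statistical complexity of private linear regression. arXiv:2502.13115.
\bibitem[DJW18]{DJW18} J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. \emph{JASA}, 2018.
\bibitem[DLLM20]{DLLM20} M. Derezi\'nski, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
\bibitem[DR19]{DR19} J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
\bibitem[FW33]{FW33} R. Frisch, F. Waugh. Partial time regressions as compared with individual trends. \emph{Econometrica}, 1933.
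\bibitem[GLS+26]{GLS26} R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
\bibitem[KBY24]{KBY24} A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. Preprint, 2024.
\bibitem[KLN+11]{KLN11} S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem[KLSU19]{KLSU19} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT, 2019.
\bibitem[KR11]{KR11} B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
\bibitem[LKO22]{LKO22} X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT, 2022.
\bibitem[Lov63]{Lov63} M. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. \emph{JASA}, 1963.
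\bibitem[LSZ+20]{LSZ20} T. Li, A. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.
\bibitem[MJY24]{MJY24} Y. Ma, K. Jia, H. Yang. Better locally private sparse estimation given multiple samples per user. ICML, 2024.
\bibitem[RZP24]{RZP24} E. Romanov, F. Zhang, M. Pilanci. Newton meets Marchenko--Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. Preprint, 2024.
\bibitem[SAR26]{SAR26} G. Sopa, M. Avella Medina, C. Rush. Differentially private inference for longitudinal linear regression. arXiv:2601.10626.
\bibitem[SSZ14]{SSZ14} O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[VRHD26]{VRHD26} P. Vepakomma, A. Reisizadeh, S. Horv\'ath, M. Dahleh. Modulated learning for private and distributed regression with just a single sample per client device. arXiv:2605.07233.
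\end{thebibliography}
\end{document}
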